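# Testing for Anomalies with Exponentially Small Errors: Reliability and the Value of the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system with $M$ components, at most one of them anomalous, is probed adaptively $N$ times and is then declared safe or unsafe. The trade-off between the exponents of the two error probabilities is studied. For every system, when a missed anomaly must be at least as rare as a false alarm, the optimal trade-off is shown to follow an explicit curve and then a tangent to that curve. The point of tangency is fixed by the Bayes exponent. For systems with at most two types of components, the entire trade-off is computed and is attained by an index strategy. For arbitrary systems, the Bayes exponent is compared with the best exponent available to an agent that does not know $N$. The systems for which the two agree are identified. Their ratio is always at least $1-(1-1/M)^M>1-1/e$, and this bound is sharp for every $M$.

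## I. Introduction

Consider an agent that must certify that none of the components of a system is anomalous. It has a fixed number of noisy probes and may choose each probe in the light of earlier ones. It can err by raising a false alarm or by missing an anomaly.

Kartik, Nayyar and Mitra [1] minimized the probability of a miss under a bound $\epsilon_N$ on the probability of a false alarm. For heterogeneous systems, they found the optimal exponent when $\epsilon_N$ vanishes subexponentially. For homogeneous systems, they showed that a deterministic adaptive strategy (DAS), which always probes the most suspicious component, is optimal up to a term $O(\log(1/\epsilon_N))$ in the logarithm of the miss probability. This term is of order $N$ when $\epsilon_N$ is exponentially small, so their bounds leave that regime undetermined.

DAS also has an unusual feature for a fixed-horizon strategy: it uses neither $N$ nor $\epsilon_N$. We ask how far this simplicity extends. *Which pairs of error exponents are achievable, and must the agent know its horizon to achieve them?*

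Our contributions are as follows.

- For every system, we determine the half of the trade-off on which misses are rarer than false alarms in terms of one number, the Bayes exponent. Near the operating point of [1], this number drops out and the answer is explicit.
- For at most two types of components, we determine the whole trade-off, with non-asymptotic bounds. In homogeneous systems DAS is optimal at every point of it.
- For every system, we decide whether knowing the horizon increases the Bayes exponent, and we find the largest possible increase.

### A. Related Work

With a single experiment, the trade-off is due to Hoeffding [3] and Blahut [4]. Hayashi [5] showed that adaptivity does not improve it when there are two simple hypotheses. For more hypotheses, Nitinawarat, Atia and Veeravalli [6] found the best open-loop exponent, bounded the adaptive one, and showed that the two can differ.

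The best general results known to us describe the adaptive minimax exponent implicitly. Komiyama, Tsuchiya and Honda [7] express it as a limit of multi-stage games, and Vijayan [8] expresses it through a Hamilton–Jacobi–Isaacs equation, which he solves numerically. We obtain explicit solutions for the model of [1], [2], without assuming a finite observation space.

Castañón [9] proved that index rules are optimal for a fixed-horizon search problem under a symmetry condition. Sequential anomaly search is studied in [10], [11]. Horizon-free strategies for related bandit problems appear in [12], [13], with guarantees that do not identify the optimal constant in the exponent.

Several ideas below have precedents. A curve continued by a straight line is familiar from channel coding [14], and our extremal example is a weighted form of Berlekamp's game with lies [15]. Our converse is suggested by Hopf-type bounds for nonconvex Hamilton–Jacobi equations [16] and uses the quadratic smoothing common in online learning [17]. Reordering the probes of independent chains is a standard device in the theory of index policies [18].

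### B. Notation

We write $x^+=\max\{x,0\}$. The all-ones vector is $\mathbf 1$, the $u$th unit vector is $e_u$, and $\|\cdot\|$ is the maximum norm. The symbol $\mathbb E_0$ denotes expectation when the system is safe. The letter $K$ denotes positive constants that depend only on the system and the prior.

## II. Problem Formulation

The components form the set $\mathcal U=\{1,\dots,M\}$, with $M\ge2$. The hypothesis $X=0$ means that the system is safe, and $X=u$ means that only component $u$ is anomalous. Given $X\ne0$, the anomaly is at $u$ with probability $\tilde\rho_1(u)>0$.

A probe of $u$ returns a fresh observation, with density $p_1^u$ if $X=u$ and $p_0^u$ otherwise. Let $\lambda_u=\log(p_0^u/p_1^u)$. As in [1], we assume that $p_0^u\neq p_1^u$ and that $\lambda_u$ has a finite second moment under both densities. Let $Z_n(u)$ be the sum of the values of $\lambda_u$ over those of the first $n$ probes that went to $u$.

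A selection strategy $g$ chooses each probe from the past, possibly at random. After $N$ probes, an inference strategy $f$ declares the system safe or unsafe. Let $\psi_N$ and $\phi_N$ be the probabilities of declaring it safe given $X=0$ and given $X\ne0$, respectively.

**Definition 1.** A pair $(E_0,E_1)$ is *achievable* if there are strategies, which may depend on $N$, with
$$1-\psi_N\le e^{-NE_0+o(N)},\qquad \phi_N\le e^{-NE_1+o(N)}.$$
For $\theta\in\mathbb R$, let
$$\gamma_N(\theta)=\inf_{f,g}\big[1-\psi_N+e^{N\theta}\phi_N\big],\qquad \mathcal E(\theta)=\liminf_{N\to\infty}-\tfrac1N\log\gamma_N(\theta).$$
We call $E^\circ=\mathcal E(0)$ the *Bayes exponent*.

A pair is achievable exactly when $E_0\le\mathcal E(E_1-E_0)$, so our problem is to find $\mathcal E$.

Define the *state* $z_n$ by
$$z_n(u)=Z_n(u)-\log\tilde\rho_1(u)-N\theta .$$
The likelihood ratio of $X\ne0$ to $X=0$ is $e^{-N\theta}\sum_ue^{-z_N(u)}$. Hence the best inference declares the system safe when $\sum_ue^{-z_N(u)}\le1$, and we use this inference unless stated otherwise. DAS probes a component with the smallest $z_n(u)$.

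A selection strategy is *horizon-free* if one infinite sequence of selection rules serves for all $N$. Its Bayes exponent is defined as above, with $g$ held fixed.

## III. Main Results

**Definition 2.** For $s\in[0,1]$, let
$$h_u(s)=-\log\mathbb E_0e^{-s\lambda_u},\qquad p_s^u=p_0^u\,e^{-s\lambda_u+h_u(s)}.$$
The function $h_u$ is strictly concave and continuously differentiable, and it vanishes at $0$ and $1$. Its derivative $h_u'(s)$ is the mean of $\lambda_u$ under $p_s^u$. Put $C_u=\max h_u$ and $C=\min_uC_u$. For $0\le E\le C$, let $a_u(E)\le b_u(E)$ be the roots of $h_u(s)=E$, and let
$$A(E)=\sum_u a_u(E).$$

Each $a_u$ is increasing and convex, with $a_u(0)=0$. Also $A'(E)=\sum_u1/h_u'(a_u(E))$, which tends to infinity as $E\uparrow C$.

### A. The Trade-off for Heterogeneous Systems

**Theorem 1.** *For every system, $0<E^\circ\le C$, and for every $\theta\ge0$,*
$$\mathcal E(\theta)=\max_{0\le E\le E^\circ}\,[E-\theta A(E)].\tag{1}$$

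Thus the optimal pairs with $E_1\ge E_0$ first follow the curve
$$E_0=E-\frac{A(E)}{A'(E)},\qquad E_1=E_0+\frac1{A'(E)},\qquad 0\le E\le E^\circ,\tag{2}$$
and then follow its tangent to the point $(E^\circ,E^\circ)$. At $E=0$, (2) gives $E_1=\big(\sum_u1/D(p_0^u\|p_1^u)\big)^{-1}$, the exponent found in [1].

### B. Systems with at Most Two Types

Suppose that $\mathcal U$ is the union of disjoint classes $\mathcal U_1,\mathcal U_2$, and that all $M_i$ components in $\mathcal U_i$ have the same function $h_u=h^{(i)}$. This includes every system with two components. Define
$$F_i(s)=\min\{h^{(i)}(s),h^{(i)}(s/M_i)\},\qquad \Gamma_i(\theta)=\max_{0\le s\le1}[F_i(s)-\theta s],$$
$$\Gamma_{12}(\theta)=\max\Big[\min\big\{F_1(\kappa_1s_1),\,F_2(\kappa_2s_2),\,\textstyle\sum_i\kappa_iF_i(s_i)\big\}-\theta\sum_i\kappa_is_i\Big].$$
The last maximum is over $s_i,\kappa_i\in[0,1]$ with $\kappa_1+\kappa_2=1$.

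**Theorem 2.** *For a system with two classes and every $\theta\in\mathbb R$,*
$$\mathcal E(\theta)=\min\{\Gamma_1(\theta),\Gamma_2(\theta),\Gamma_{12}(\theta)\}.$$
*For a homogeneous system, with $h_u=h$ for all $u$,*
$$\mathcal E(\theta)=\max_{0\le s\le1}\big[\min\{h(s),h(s/M)\}-\theta s\big].\tag{3}$$
*In both cases, for all $N\ge1$,*
$$e^{-N\mathcal E(\theta)-K\sqrt N}\le\gamma_N(\theta)\le KN^{M-1}e^{-N\mathcal E(\theta)}.$$
*The upper bound is attained as follows. With $m$ probes left, find the component with the smallest state in each class. Among these, probe the one with the smaller index*
$$W_i(m,z_n(u))=\max_{0\le s\le1}[s\,z_n(u)+mF_i(s)].$$
*In a homogeneous system this strategy is DAS.*

**Remark 1.** The two terms in (3) reflect two ways in which a safe system can mislead the agent. All $M$ log-likelihood ratios may rise too slowly, or one of them may fall while receiving every probe.

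For Gaussian observations that differ by a shift of the mean, $h_u(s)=D_us(1-s)$, where $D_u=D(p_0^u\|p_1^u)$. If every $D_u=1$, then (3) gives the optimal trade-off
$$E_1=\begin{cases}E_0+(1-2\sqrt{E_0})/M,&0\le\sqrt{E_0}\le\frac1{M+1},\\[2pt] \frac1{M+1}-\frac{E_0}M,&\frac1{M+1}\le\sqrt{E_0}\le\frac M{M+1},\\[2pt] (1-\sqrt{E_0})^2,&\frac M{M+1}\le\sqrt{E_0}\le1.\end{cases}$$
The Bayes exponent is $M/(M+1)^2$, against $1/(4M)$ for equal allocation. On the last piece, the agent does as well as if it were told which component to test.

**Corollary 1.** *For two Gaussian components with $D_1\le D_2$,*
$$E^\circ=\begin{cases}\frac29\,(2\sqrt{D_1}-\sqrt{D_2})(2\sqrt{D_2}-\sqrt{D_1}),&D_2\le\frac{25}{16}D_1,\\[2pt] D_1/4,&D_2\ge\frac{25}{16}D_1.\end{cases}$$

The value $D_1/4$ is the exponent for testing component 1 alone. So a second component whose mean shift is at least 25% larger can be verified at no cost in the Bayes exponent.

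### C. The Value of the Horizon

The function $\sum_ua_u(E)/b_u(E)$ increases strictly from $0$ to a value above $1$. Let $E^\flat\in(0,C)$ be the solution of
$$\sum_{u\in\mathcal U}\frac{a_u(E^\flat)}{b_u(E^\flat)}=1,\tag{4}$$
and let $r_u=D\big(p^u_{b_u(E^\flat)}\,\|\,p_0^u\big)$. Put $c_M=1-(1-1/M)^M$.

**Theorem 3.** *For every system the following hold.*

*(a) The largest Bayes exponent of a horizon-free strategy is $E^\flat$. It is attained by probing a component that minimizes $b_u(E^\flat)\,z_n(u)$.*

*(b) If $r_1=\dots=r_M$, then $E^\circ=E^\flat$. Otherwise $E^\circ>E^\flat$.*

*(c) We have $E^\flat\ge c_ME^\circ$. For each $M$, the constant $c_M$ cannot be increased, even for binary observations.*

For Gaussian components, $2\sqrt{r_u}=\sqrt{D_u}+\sqrt{D_u-4E^\flat}$. Knowing the horizon therefore helps unless all $D_u$ are equal. In Corollary 1, the second component is never free for a horizon-free agent, since $E^\flat<C$.

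**Corollary 2.** *Let $\mathcal E^\flat(\theta)=\max_{0\le E\le E^\flat}[E-\theta A(E)]$. For every system and every $\theta\ge0$,*
$$c_M\,\mathcal E(\theta)\le\mathcal E^\flat(\theta)\le\mathcal E(\theta).$$
*Moreover $\mathcal E(\theta)=\mathcal E^\flat(\theta)$ if $\theta\ge1/A'(E^\flat)$ or if all $r_u$ are equal.*

*Proof.* Combine Theorems 1 and 3 with $A(c_ME)\le c_MA(E)$. If $\theta\ge1/A'(E^\flat)$, the concave objective in (1) is maximized within $[0,E^\flat]$. ∎

## IV. Outline of the Proofs

Define
$$J_0(z)=\min\Big\{1,\sum_ue^{-z_u}\Big\},\qquad J_m(z)=\inf_g\mathbb E_0^gJ_0(z+Z_m).$$
Then $\gamma_N(\theta)=J_N(z_0)$, and backward induction gives
$$J_m(z)=\min_u\mathbb E_0J_{m-1}(z+\lambda_ue_u).\tag{5}$$

The function $J_m$ is nonincreasing in each coordinate, and $\log J_m$ is 1-Lipschitz in $\|\cdot\|$. We may therefore replace $z_0$ by $-N\theta\mathbf 1$ at the cost of a constant factor. Also, $J_m$ is nonincreasing in $m$. This follows from (5) and Jensen's inequality, because $J_0$ is concave in each $e^{-z_u}$ and $\mathbb E_0e^{-\lambda_u}=1$. We set $J_m=1$ for $m<0$.

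The proofs rest on three lemmas. The first says that the agent loses nothing by starting with the probes that any declaration of safety requires. Represent the observations under $X=0$ by $M$ independent i.i.d. streams. For $\theta>0$, let $\tau_u$ be the number of probes of $u$ after which its log-likelihood sum first reaches $N\theta$, and let $\xi_u\ge0$ be the overshoot. Put $T=\sum_u\tau_u$.

**Lemma 1 (First passage).** *$J_N(-N\theta\mathbf 1)=\mathbb E_0J_{N-T}(\xi)$.*

*Proof.* See Appendix A. ∎

The second lemma analyzes index strategies. For nonempty $S\subseteq\mathcal U$, an *$S$-score* is a function
$$\ell(m,z)=\max_{(w,E)}\,[w\cdot z+mE],$$
where the maximum is over a nonempty compact set of pairs such that $w\ge0$ is supported on $S$, $\sum_uw_u\le1$, and
$$0\le E\le h_u(w_u)\quad\text{for all }u\in S.\tag{6}$$

**Lemma 2 (Achievability).** *Let $\ell_S$ be an $S$-score for each nonempty $S$. Suppose that, in state $z$ with $m$ probes left, $g$ always probes a component $u$ satisfying*
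$$\ell_{S\cup\{u\}}(m,z)\le\ell_S(m,z)\quad\text{for all nonempty }S.\tag{7}$$
*Then, from any initial state $z$,*
$$\mathbb E_0^gJ_0(z+Z_N)\le KN^{M-1}\exp\big(-\min_S\ell_S(N,z)\big).$$

*Proof.* See Appendix B. ∎

The third lemma is a converse for all systems. Fix a partition of $\mathcal U$ into classes $\mathcal U_1,\dots,\mathcal U_L$ such that $h_u=h^{(i)}$ on $\mathcal U_i$. The partition into singletons is always allowed. For nonempty $S\subseteq\mathcal U$, let $k_i=|S\cap\mathcal U_i|$ and $I(S)=\{i:k_i\ge1\}$. For $i\in I(S)$, let $\bar z_i^S$ be the average of $z$ over $S\cap\mathcal U_i$, and let
$$F_i^S(s)=\min\{h^{(i)}(s),h^{(i)}(s/k_i)\}.$$
For other $i$, put $\bar z^S_i=0$. Define the compact convex subsets of $\mathbb R^L\times\mathbb R$
$$\mathcal H_S=\operatorname{conv}\bigcup_{i\in I(S)}\{(se_i,E):0\le s\le1,\ 0\le E\le F_i^S(s)\},$$
$$\mathcal K_S=\{(q,E)\in\mathcal H_S:E\le F_i^S(q_i)\text{ for all }i\in I(S)\}.$$
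Finally, let $G_S(m,z)=\max_{(q,E)\in\mathcal K_S}[q\cdot\bar z^S+mE]$.

**Lemma 3 (Converse).** *For all $N\ge0$ and all $z$,*
$$J_N(z)\ge\exp\big(-\min_SG_S(N,z)-K\sqrt N\big).$$

*Proof.* See Appendix C. ∎

Theorem 1 follows from Lemma 1 by a change of measure (Appendix D). For at most two classes, Lemmas 2 and 3 match, which gives Theorem 2 (Appendix E). Theorem 3 uses Lemma 2 with two families of scores and Lemma 3 along a chain of subsets (Appendix F).

## V. Conclusions

We determined the error-exponent trade-off of active anomaly verification for at most two types of components. For all systems, we reduced the half with $E_1\ge E_0$ to the Bayes exponent. DAS is optimal along the whole trade-off in homogeneous systems. In general, an agent that ignores the horizon can lose a fraction $(1-1/M)^M$ of the Bayes exponent, but no more.

Two cases with three or more types remain open. When the $r_u$ differ, we know only that $E^\flat<E^\circ\le E^\flat/c_M$, together with the bound of Lemma 3. We also have no exact formula for $E_1<E_0$.

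## References

[1] D. Kartik, A. Nayyar and U. Mitra, "Testing for anomalies: Active strategies and non-asymptotic analysis," arXiv:2005.07696, 2020.

[2] D. Kartik, A. Nayyar and U. Mitra, "Fixed-horizon active hypothesis testing," arXiv:1911.06912, 2019.

[3] W. Hoeffding, "Asymptotically optimal tests for multinomial distributions," *Ann. Math. Statist.*, vol. 36, 1965.

[4] R. E. Blahut, "Hypothesis testing and information theory," *IEEE Trans. Inf. Theory*, vol. 20, 1974.

[5] M. Hayashi, "Discrimination of two channels by adaptive methods and its application to quantum system," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[6] S. Nitinawarat, G. Atia and V. V. Veeravalli, "Controlled sensing for multihypothesis testing," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[7] J. Komiyama, T. Tsuchiya and J. Honda, "Minimax optimal algorithms for fixed-budget best arm identification," *NeurIPS*, 2022.

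[8] S. Vijayan, "Towards minimax optimal algorithms for active simple hypothesis testing," arXiv:2504.19014, 2025.

[9] D. A. Castañón, "Optimal search strategies in dynamic hypothesis testing," *IEEE Trans. Syst., Man, Cybern.*, vol. 25, 1995.

[10] K. Cohen and Q. Zhao, "Active hypothesis testing for anomaly detection," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[11] B. Huang, K. Cohen and Q. Zhao, "Active anomaly detection in heterogeneous processes," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[12] M. Jourdan, A. Delahaye-Duriez and C. Réda, "An anytime algorithm for good arm identification," *J. Mach. Learn. Res.*, vol. 27, 2026.

[13] J. Komiyama, K. Jang and J. Honda, "Rate-optimal design for anytime best arm identification," arXiv:2510.23199, 2025.

[14] C. E. Shannon, R. G. Gallager and E. R. Berlekamp, "Lower bounds to error probability for coding on discrete memoryless channels," *Inf. Control*, vol. 10, 1967.

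[15] E. R. Berlekamp, *Block Coding with Noiseless Feedback*, Ph.D. thesis, MIT, 1964.

[16] M. Bardi and S. Osher, "The nonconvex multi-dimensional Riemann problem for Hamilton–Jacobi equations," *SIAM J. Math. Anal.*, vol. 22, 1991.

[17] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*, Cambridge University Press, 2006.

[18] I. Dumitriu, P. Tetali and P. Winkler, "On playing golf with two balls," *SIAM J. Discrete Math.*, vol. 16, 2003.

## Appendix A: Proof of Lemma 1

For the upper bound, probe the components in turn until each has made its passage, and then continue optimally. If the probes run out first, the cost is $1$.

For the lower bound, fix $g$ and condition on the first $\tau_u$ observations of every stream $u$. The remaining observations are again independent i.i.d. streams. If $g$ leaves a passage unfinished, some coordinate of its final state is negative, so its cost is $1$. This settles the case $T>N$.

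If $T\le N$, define a strategy $g'$ with horizon $N-T$ and initial state $\xi$ by simulating $g$. Requests made before a passage are answered from the conditioned data, and other requests are answered by real probes. Stop if $g$ requests more than $N-T$ real probes, and spend any unused probes arbitrarily.

If $g$ finishes every passage, it requests exactly $N-T$ real probes, and the two final states agree. Otherwise its cost is $1$. So the cost of $g$ is always at least that of $g'$, whose conditional mean is at least $J_{N-T}(\xi)$. ∎

## Appendix B: Proof of Lemma 2

Let $\bar C=\max_uC_u$. Put $\Phi_S=N^{|S|-1}e^{-\ell_S(m,z)}$ and $\Phi=\sum_S\Phi_S$. Suppose that $u$ is probed.

If $u\in S$, take a maximizing pair $(w,E)$ for $\ell_S(m,z)$. Then
$$\ell_S(m-1,z+\lambda_ue_u)\ge\ell_S(m,z)+w_u\lambda_u-E.$$
By (6), $\mathbb E_0e^{E-w_u\lambda_u}\le1$, so $\Phi_S$ does not increase in conditional mean.

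If $u\notin S$, then $\Phi_S$ grows by a factor of at most $e^{\bar C}$. By (7), $\Phi_S\le\Phi_{S\cup\{u\}}/N$, so these terms sum to at most $\Phi/N$.

Thus each probe multiplies $\Phi$ by at most $1+e^{\bar C}/N$ in conditional mean, and the product of these $N$ factors is bounded. Initially $\Phi\le2^MN^{M-1}e^{-\min_S\ell_S(N,z)}$. At the end, $\ell_{\{u\}}(0,z)\le z_u^+$, so
$$J_0(z)\le\sum_ue^{-z_u^+}\le\Phi.\qquad∎$$

## Appendix C: Proof of Lemma 3

Since $p_s^u\le e^{\bar C}(p_0^u+p_1^u)$, there is a constant $\sigma^2$ that bounds the second moment of $\lambda_u$ under every $p_s^u$.

Each $\mathcal K_S$ contains $(0,0)$ and the points $(e_i,0)$ with $i\in I(S)$. Hence $G_S(0,z)\ge(\min_uz_u)^+$, which proves the case $N=0$. For $N\ge1$, define
$$\tilde G_S(m,z)=\max_{(q,E)\in\mathcal K_S}\Big[q\cdot\bar z^S+mE-\tfrac{\sqrt N}2\big(\|q\|_2^2+(\bar C-E)^2\big)\Big]$$
and $V=\min_S\tilde G_S$. Fix $m\ge0$ and $z$. Let $S$ be a minimizer of least cardinality, and let $(q,E)$ attain $\tilde G_S(m,z)$. We claim that
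$$h^{(i)}(q_i/k_i)=E\quad\text{for all }i\in I(S).\tag{8}$$

*Step 1: $E=F_i^S(q_i)$.* If $|I(S)|=1$, this holds because the objective is strictly increasing in $E$ on $[0,\bar C]$.

Suppose that $|I(S)|\ge2$ and $E<F_i^S(q_i)$. Delete the constraint $E\le F_i^S(q_i)$ from the definition of $\mathcal K_S$. The point $(q,E)$ remains a local maximizer on the enlarged convex set, so by concavity it is a global one. That set contains $\mathcal K_{S\setminus\mathcal U_i}$. Hence $\tilde G_{S\setminus\mathcal U_i}\le\tilde G_S$, contrary to the choice of $S$.

*Step 2: $F_i^S(q_i)=h^{(i)}(q_i/k_i)$.* Suppose instead that $h^{(i)}(q_i)<h^{(i)}(q_i/k_i)$, so that $k_i\ge2$. The same inequality holds at some $s_0<q_i$. Concavity then gives $F_i^S=h^{(i)}$ on $[s_0,1]$.

Form $S'$ from $S$ by replacing $S\cap\mathcal U_i$ with one of its elements of smallest state. Then $\mathcal K_S\subseteq\mathcal K_{S'}$. A point $(q',E')$ of $\mathcal H_{S'}$ is a convex combination of one generator from each class. If $q_i'\ge s_0$, the generator from class $i$ has $s\ge q_i'\ge s_0$. It follows that $\mathcal K_S$ and $\mathcal K_{S'}$ agree near $(q,E)$.

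Therefore $(q,E)$ maximizes the objective of $\tilde G_S$ over all of $\mathcal K_{S'}$. Since $\bar z^{S'}\le\bar z^S$ coordinatewise, we obtain $\tilde G_{S'}\le\tilde G_S$. This is again a contradiction, and (8) follows.

*Step 3: Induction.* Put $w_u=q_i/k_i$ for $u\in S\cap\mathcal U_i$, and $w_u=0$ for $u\notin S$. By (8), $h_u(w_u)\le E$ for every $u\in\mathcal U$. The objective is $\sqrt N$-strongly concave, so for $m\ge1$,
$$V(m-1,z+\lambda e_u)\le\tilde G_S(m-1,z+\lambda e_u)\le V(m,z)+w_u\lambda-E+\frac{1+\lambda^2}{2\sqrt N}.$$
Change measure from $p_0^u$ to $p_{w_u}^u$ and apply Jensen's inequality. For every $u$, this gives
$$\mathbb E_0e^{-V(m-1,z+\lambda_ue_u)}\ge\exp\Big(-V(m,z)-\frac{1+\sigma^2}{2\sqrt N}\Big).$$
Also $V(0,z)\ge(\min_uz_u)^+-K\sqrt N$, so $J_0(z)\ge e^{-V(0,z)-K\sqrt N}$. Iterating (5) yields $J_N(z)\ge e^{-V(N,z)-K\sqrt N}$. Finally, $V\le\min_SG_S$. ∎

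## Appendix D: Proof of Theorem 1

Lemma 3 with $S=\{u\}$ gives $E^\circ\le C_u$. Theorem 3(a), whose proof does not use Theorem 1, gives $E^\circ\ge E^\flat>0$. Formula (1) is trivial at $\theta=0$, so let $\theta>0$.

For $0\le E<C$, put $a=(a_u(E))_u$. Let $\mathbb P_a$ give stream $u$ the density $p^u_{a_u}$, under which it has positive drift. On the observations up to the passages,
$$\frac{d\mathbb P_0}{d\mathbb P_a}=\exp\big(N\theta A(E)+a\cdot\xi-TE\big).$$
Lemma 1 therefore gives
$$J_N(-N\theta\mathbf 1)=e^{-N[E-\theta A(E)]}\;\mathbb E_a\big[e^{a\cdot\xi+(N-T)E}J_{N-T}(\xi)\big].\tag{9}$$

### A. Achievability

Let $E<E^\circ$. Then $e^{mE}J_m(\xi)\le e^{mE}J_m(0)$ is bounded over all integers $m$.

The overshoot is at most the last increment, and $\mathbb E_ae^{a_u\lambda_u}=e^E$. By Wald's identity,
$$\mathbb E_ae^{a_u\xi_u}\le e^E\,\mathbb E_a\tau_u=O(N).$$
The streams are independent, so the expectation in (9) is $O(N^M)$. Thus $\mathcal E(\theta)\ge E-\theta A(E)$. By continuity this also holds at $E=E^\circ$.

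### B. Converse

Let $E$ attain the maximum in (1). Then $E<C$, since $A'$ is unbounded near $C$. Put $t=1-\theta A'(E)$. By optimality, either $t<0$ and $E=0$, or $t\ge0$ and $t(E^\circ-E)=0$.

Under $\mathbb P_a$, the law of large numbers gives $(N-T)/N\to t$ and $\|\xi\|/N\to0$ in probability. If $t<0$, the expectation in (9) tends to $1$, and we are done.

If $t\ge0$, fix $\varepsilon>0$. Choose $m_k\to\infty$ with $J_{m_k}(0)=e^{-m_k(E^\circ+o(1))}$, and take $N=\lfloor m_k/(t+\varepsilon)\rfloor$. With probability tending to one,
$$(t-\varepsilon)N\le N-T\le m_k,\qquad\|\xi\|\le\varepsilon N.$$
On this event $J_{N-T}(\xi)\ge e^{-\varepsilon N}J_{m_k}(0)$. Hence the integrand in (9) is at least
$$\exp\big(N[(t-\varepsilon)E-\varepsilon-(t+\varepsilon)E^\circ-o(1)]\big)\ge e^{-N[\varepsilon(2E^\circ+1)+o(1)]}.$$
Since $\mathcal E$ is a lower limit, this subsequence suffices. Letting $\varepsilon\downarrow0$ gives $\mathcal E(\theta)\le E-\theta A(E)$. ∎

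## Appendix E: Proofs of Theorem 2 and Corollary 1

### A. Proof of Theorem 2

At $(m,z)=(N,-N\theta\mathbf 1)$, the functions $G_{\mathcal U_1}$, $G_{\mathcal U_2}$ and $G_{\mathcal U}$ equal $N\Gamma_1$, $N\Gamma_2$ and $N\Gamma_{12}$. So Lemma 3 gives the lower bound on $\gamma_N$.

For the upper bound, let $W_{12}(m,x)=\max_{(q,E)\in\mathcal K_{\mathcal U}}[q\cdot x+mE]$ for $x\in\mathbb R^2$. Since $\mathcal K_{\mathcal U}\subseteq\mathcal H_{\mathcal U}$,
$$W_{12}(m,x)\le\max\{W_1(m,x_1),W_2(m,x_2)\}.\tag{10}$$
Define
$$\ell_S(m,z)=\begin{cases}W_i(m,\bar z_i^S),&S\subseteq\mathcal U_i,\\ W_{12}(m,\bar z^S),&S\text{ meets both classes.}\end{cases}$$
These are $S$-scores. Indeed, a component in $S\cap\mathcal U_i$ has a weight of the form $q_i/k_i\in[q_i/M_i,q_i]$, and concavity gives $h^{(i)}(q_i/k_i)\ge F_i(q_i)\ge E$.

To check (7), suppose that the strategy probes $u\in\mathcal U_1$, and let $u\notin S$. If $S$ meets $\mathcal U_1$, adding $u$ does not increase $\bar z_1^S$, so it does not increase the score. If $S\subseteq\mathcal U_2$, then
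$$\ell_S=W_2(m,\bar z_2^S)\ge W_2\big(m,\min_{v\in\mathcal U_2}z_v\big)\ge W_1(m,z_u),$$
and (10) gives $\ell_{S\cup\{u\}}\le\ell_S$. The case $u\in\mathcal U_2$ is symmetric.

Each initial score is within a constant of $N\Gamma_1$, $N\Gamma_2$ or $N\Gamma_{12}$. Lemma 2 completes the proof. With a single class, the same argument uses only $W_1$ and gives (3). ∎

### B. Proof of Corollary 1

At $\theta=0$ we have $\Gamma_{12}\le\min\{\Gamma_1,\Gamma_2\}$, so $E^\circ=\Gamma_{12}(0)$. Put $d_i=\sqrt{D_i}$ and $y_i=d_i\kappa_is_i$. By the Cauchy–Schwarz inequality, the three terms in $\Gamma_{12}$ are at most
$$d_1y_1-y_1^2,\qquad d_2y_2-y_2^2,\qquad d_1y_1+d_2y_2-(y_1+y_2)^2,$$
with equality when $\kappa_i$ is proportional to $y_i$.

Suppose that $d_1\le d_2\le5d_1/4$, and take $y_1=(2d_2-d_1)/3$ and $y_2=(2d_1-d_2)/3$. This choice is feasible, since $s_i=(y_1+y_2)/d_i\le1$. All three concave functions equal $2y_1y_2$ there. Their gradients are
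$$(2y_2-y_1,\,0),\qquad(0,\,2y_1-y_2),\qquad(-y_1,-y_2),$$
and the convex hull of these vectors contains $0$. So the point is optimal, which gives the first formula.

At $d_2=5d_1/4$ the value is $D_1/4$. Beyond this point, $\Gamma_{12}(0)$ is nondecreasing in $D_2$ and at most $D_1/4$. ∎

## Appendix F: Proof of Theorem 3

Throughout, $\theta=0$. Write $a_u,b_u$ for the roots at $E^\flat$. Put
$$\kappa_u=\frac{a_u}{b_u},\qquad\kappa_u^S=\frac{\kappa_u}{\sum_{j\in S}\kappa_j},\qquad v_u=-h_u'(b_u)>0.$$
By (4), $\sum_u\kappa_u=1$. The definition of $r_u$ and the tangent to $h_u$ at $b_u$ give
$$r_u=E^\flat+b_uv_u,\qquad 0\le h_u(s)\le r_u-sv_u\quad(0\le s\le1).\tag{11}$$
We use Lemma 3 with the partition into singletons. It shows that every $\mathcal K_S$ contains a point $(q,E)$ with $E\ge E^\circ$.

### A. Proof of Part (a)

*Achievability.* Let $\ell_S(m,z)=\sum_{u\in S}\kappa_u^Sb_uz_u+mE^\flat$. This is an $S$-score because $\kappa_u^Sb_u\in[a_u,b_u]$. Adding a smallest term to a weighted average does not increase it, so the stated strategy satisfies (7). Lemma 2 gives the exponent $E^\flat$.

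*Converse.* Let $g$ be horizon-free, and put $R_n=\mathbb E_0^gJ_0(Z_n)$. Up to constant factors, $R_n$ is its least total error at horizon $n$. Note that $R_{n+m}\ge\mathbb E_0^gJ_m(Z_n)$.

Let $\mathbb P_a$ be the law of the first $n$ probes under $g$ when each component $u$ has density $p_{a_u}^u$. Then
$$d\mathbb P_0/d\mathbb P_a=e^{a\cdot Z_n-nE^\flat}.$$
Under $\mathbb P_a$, each $Z_n(u)$ is the sum of a drift in $[0,\sigma n]$ and a martingale with variance at most $\sigma^2n$. By Chebyshev's inequality, for a suitable $K$ the event
$$\mathcal A=\{-K\sqrt n\le Z_n(u)\le Kn\text{ for all }u\}$$
has $\mathbb P_a(\mathcal A)\ge1/2$.

On $\mathcal A$, let $u$ minimize $b_uZ_n(u)$, and set $\mu=\lceil Z_n(u)^+/v_u\rceil$. Then $\mu\le K'n$ for a constant $K'$. Since $a\cdot Z_n$ is a weighted average of the numbers $b_jZ_n(j)$,
$$b_uZ_n(u)^+\le a\cdot Z_n+K\sqrt n.$$
By (11) and $Z_n(u)\le\mu v_u$,
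$$G_{\{u\}}(\mu,Z_n)\le\mu r_u\le\mu E^\flat+a\cdot Z_n+O(\sqrt n).$$
Lemma 3 now yields
$$\sum_{m\le K'n}e^{(n+m)E^\flat}R_{n+m}\ge\mathbb E_0^g\big[\mathbb 1_{\mathcal A}\,e^{(n+\mu)E^\flat}J_\mu(Z_n)\big]\ge\mathbb P_a(\mathcal A)\,e^{-O(\sqrt n)}.$$
If the Bayes exponent of $g$ exceeded $E^\flat$, the left side would decay exponentially in $n$. This is a contradiction. ∎

### B. Proof of Part (b)

Suppose first that every $r_u$ equals $r$, and that $E^\circ>E^\flat$. Take $(q,E)\in\mathcal K_{\mathcal U}$ with $E\ge E^\circ$. Then $q_u>a_u$ for all $u$. Applying (11) to the generators of $\mathcal H_{\mathcal U}$ gives
$$E\le r-\sum_uq_uv_u<r-\sum_u\kappa_ub_uv_u=E^\flat,$$
a contradiction.

Now suppose that the $r_u$ are not all equal. For small $\varepsilon>0$, define the index
$$W_u(m,z_u)=\max_{|s-b_u|\le\varepsilon}[sz_u+mh_u(s)],$$
and always probe a component of smallest index.

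For a nonempty proper subset $S$, let $\ell_S=\sum_{u\in S}\kappa_u^SW_u$. If $|S|=1$, this is an $S$-score. If $|S|\ge2$, then $a_u<\kappa_u^Sb_u<b_u$ for $u\in S$, so
$$h_u(\kappa_u^Sb_u)>E^\flat=\sum_{j\in S}\kappa_j^Sh_j(b_j).$$
By continuity, (6) holds when $\varepsilon$ is small. Fix such an $\varepsilon$, with $a_u<b_u-\varepsilon$ and $b_u+\varepsilon<1$ for all $u$.

For the full set, let $\ell_{\mathcal U}=\sum_ua_u(E')z_u+mE'$, where $E'>E^\flat$ will be chosen close to $E^\flat$. This is a $\mathcal U$-score, since $A(E^\flat)<1$.

Condition (7) holds by averaging unless $S=\mathcal U\setminus\{u\}$. In that case, consider the closed cone of pairs $(m,z)$ with real $m\ge0$ on which $W_u$ is a smallest index. On this cone,
$$\ell_S\ge\sum_j\kappa_jW_j\ge a\cdot z+mE^\flat.$$
Equality on the left forces all $W_j$ to be equal. Equality on the right forces $b_j$ to be the maximizer in every $W_j$, so that $z_j=mv_j$ and $W_j=mr_j$. Since the $r_j$ are not all equal, both equalities hold only at $(m,z)=0$.

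Hence $\ell_S-a\cdot z-mE^\flat$ has a positive minimum on the intersection of the cone with the unit sphere. By homogeneity, $\ell_{\mathcal U}\le\ell_S$ on the whole cone once $E'$ is close enough to $E^\flat$. Lemma 2 gives
$$E^\circ\ge\min\{E',\ \min_uh_u(b_u-\varepsilon)\}>E^\flat.\qquad∎$$

### C. Proof of the Inequality in Part (c)

Let $c=E^\flat/E^\circ\in(0,1]$, and order the components so that $r_1\le\dots\le r_M$. Put
$$\delta_u=\frac{a_uv_u}{c\,r_u},\qquad\omega_k=\sum_{u\le k}\delta_u,\qquad\omega_0=0.$$
Fix $k$, and take $(q,E)\in\mathcal K_{\{1,\dots,k\}}$ with $E\ge E^\circ$. By convexity of $a_u(\cdot)$, we have $q_u\ge a_u(E^\circ)\ge a_u/c$ for $u\le k$.

By (11), $1-sv_u/r_u\ge0$ on $[0,1]$, so $h_u(s)\le r_k(1-sv_u/r_u)$ for $u\le k$. Passing to the convex hull gives
$$E^\circ\le r_k\Big(1-\sum_{u\le k}\frac{q_uv_u}{r_u}\Big)\le r_k(1-\omega_k).\tag{12}$$

Let $t_k=1-c+c\,\omega_k$. By (12), $t_M\le1$ and $1-E^\flat/r_k\ge t_k$. Therefore
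$$\kappa_k=\frac{a_kv_k}{r_k-E^\flat}=\frac{c\,\delta_k}{1-E^\flat/r_k}\le1-\frac{t_{k-1}}{t_k}.$$
Sum over $k$ and apply the inequality of arithmetic and geometric means:
$$1\le M\big(1-(t_0/t_M)^{1/M}\big)\le M\big(1-(1-c)^{1/M}\big).$$
This rearranges to $c\ge c_M$. ∎

### D. Sharpness of Part (c)

Now let $c=c_M$, and define
$$t_k=(1-1/M)^{M-k},\qquad\omega_k=(t_k-t_0)/c,\qquad\delta_k=\omega_k-\omega_{k-1}.$$
Then $\omega_0=0$, $\omega_M=1$ and $t_k=1-c+c\,\omega_k$. Fix $\eta>0$ with $c(1+\eta)<1$, and put $\varrho_k=1/(1-\omega_k+\eta)$. For large $\Lambda$, consider binary observations with
$$p_0^k(1)=e^{-\Lambda\varrho_k},\qquad p_1^k(0)=e^{-\Lambda/\delta_k}.$$

*Without the horizon.* As $\Lambda\to\infty$, uniformly on $[0,1]$,
$$h_k(s)/\Lambda\to\min\{s/\delta_k,\ (1-s)\varrho_k\}.$$
The maximum of this limit is $1/(1-\omega_{k-1}+\eta)>c$. Hence $a_k(c\Lambda)\to c\,\delta_k$ and $b_k(c\Lambda)\to t_k-c\eta$. Since $c\,\delta_k/t_k=1/M$, the sum $\sum_ka_k(c\Lambda)/b_k(c\Lambda)$ has a limit larger than $1$. So $E^\flat<c\Lambda$ for large $\Lambda$.

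*With the horizon.* Put $B=(N-2M)/(1+\eta)$. Give weight $\varrho_k$ to each observation $1$ from component $k$, and weight $1/\delta_k$ to each observation $0$ from it. Probe the components in the order $1,\dots,M$, using these rules:

- Declare the system unsafe as soon as the total weight of all the ones reaches $B$.
- Leave component $k$ when the weight of its zeros, plus the weight of the ones from earlier components, reaches $B$.
- Declare the system safe on leaving component $M$.

Let $B_k$ be the positive part of $B$ minus the weight of the ones from components $1,\dots,k$, with $B_0=B$. Component $k$ yields at most $\delta_kB_{k-1}+1$ zeros and at most $(B_{k-1}-B_k)/\varrho_k+1$ ones. The total number of probes is therefore at most
$$2M+\sum_k\big[B_{k-1}(1-\omega_{k-1}+\eta)-B_k(1-\omega_k+\eta)\big]\le2M+B(1+\eta)=N.$$

Each history that ends in "unsafe" has probability at most $e^{-\Lambda B}$ under $X=0$. Each history that ends in "safe" has probability at most $e^{-\Lambda B}$ under every $X=k$. There are at most $2^N$ terminal histories, so
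$$E^\circ\ge\frac{\Lambda}{1+\eta}-\log2.$$
Letting $\Lambda\to\infty$ and then $\eta\downarrow0$ shows that the infimum of $E^\flat/E^\circ$ over systems with $M$ components is $c_M$. ∎
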